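# A short derivation of the discovery probability estimator for Gibbs–type priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

After $n$ individuals have been sampled from a population of species, one may ask for the probability that the $(n+m+1)$–th individual will belong to a species recorded exactly $k$ times among the first $n+m$. Favaro, Lijoi and Prünster found this probability in closed form for every Gibbs–type prior with parameter $\sigma\in(0,1)$. Their proof, and the shorter one by Cerquetti, marginalize the joint law of the future species frequencies. We give a proof in which that law never appears. Under the two–parameter Poisson–Dirichlet process, the answer is obtained by following a single species and multiplying predictive probabilities. The general formula is then read off from the coefficients of one polynomial. The only algebraic identity required is Newton's interpolation formula, and all $m\ge0$ and $k\ge0$ are treated at once.

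*Key words and phrases:* Bayesian nonparametrics; Discovery probability; Generalized factorial coefficients; Gibbs–type priors; Two–parameter Poisson–Dirichlet process.

## 1 Introduction

In ecological surveys and in the sequencing of genomic libraries, the decision to continue sampling depends on how likely further observations are to reveal new or rare species. A Bayesian nonparametric treatment of this question models the species labels by

$$
X_i\mid\tilde P\ \overset{\text{iid}}{\sim}\ \tilde P,\qquad \tilde P=\sum_{h\ge1}w_h\,\delta_{Y_h}. \tag{1}
$$

Here the random proportions $w_h$ add up to one, and the labels $Y_h$ are drawn independently of them, and of each other, from a non–atomic distribution $P_0$. A *basic sample* $X_1,\dots,X_n$ has been observed, while an *additional sample* $X_{n+1},\dots,X_{n+m}$ has not. If $N_{h,n+m}$ counts the occurrences of $Y_h$ in the two samples together, the *$m$–step $k$–discovery* is

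$$
U_{n+m}(k)=\sum_{h\ge1}w_h\,\mathbb 1\{N_{h,n+m}=k\}. \tag{2}
$$

Its Bayes estimator under squared loss is $\widehat U_{n+m}(k)=\mathbb E[U_{n+m}(k)\mid X_1,\dots,X_n]$. This is the conditional probability that the value of $X_{n+m+1}$ occurs exactly $k$ times among $X_1,\dots,X_{n+m}$.

The problem goes back to Good (1953) for $m=0$ and to Good and Toulmin (1956) for $k=0$. For the Gibbs–type priors of Gnedin and Pitman (2006), Lijoi et al. (2007) computed $\widehat U_{n+m}(0)$, and Favaro et al. (2012, Theorem 2) computed $\widehat U_{n+m}(k)$ for every $k$. Cerquetti (2013b) pointed out an error in a summation limit of the printed formula. We refer throughout to the corrected version of Favaro et al. (2012).

The original proof sums over all allocations of the additional sample to old and new species. It evaluates the sums by a multivariate Chu–Vandermonde identity, a representation of generalized factorial coefficients as sums over compositions, and a convolution formula for their non–central version. The shortest earlier proof that we know is that of Cerquetti (2013a). It first derives the marginal laws of the frequencies of old and new species, by the same three kinds of summation, and then averages the one–step prediction. Both proofs reach the two–parameter Poisson–Dirichlet case last, through a further identity that expands one rising factorial in terms of others.

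We show that this last step can be reversed, and that the three summations then become unnecessary. The Poisson–Dirichlet formula has a direct proof, since under that prior the chance of avoiding a given species does not depend on how the other individuals are grouped. As $\theta$ varies, this formula determines the one for every Gibbs–type prior with the same $\sigma$.

The ingredients have precedents. The Pólya urn structure of the Poisson–Dirichlet process is due to Pitman (1995, 1996), and Cerquetti (2010) and Balocchi et al. (2022) give simplified posterior calculations for that prior. The reversal rests on the observation of Gnedin and Pitman (2006) that, given its number of blocks, a Gibbs partition has a law depending only on $\sigma$. Replacing factorial polynomials by prescribed numbers is the linear functional method of Rota (1964); see Greve (2025) for umbral methods applied to the Ewens–Pitman partition. James (2023) passes from the normalized stable process to Gibbs–type posteriors by a change of measure. Our contribution is the short proof, and we claim no new formula.

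Section 2 sets the notation and states the results. Section 3 works through a small case. The Appendix contains the proofs.

## 2 The estimator of the $m$–step $k$–discovery

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $(a)_d=a(a+1)\cdots(a+d-1)$, with $(a)_0=1$. The sample $X_1,\dots,X_n$ induces a partition of $[n]$, in which two indices share a block when their labels agree. The prior in (1) is of *Gibbs type*, with parameter $\sigma\in(0,1)$ and nonnegative weights $V_{n,j}$, if for every $n\ge1$ each particular partition $\pi$ of $[n]$ into $j$ blocks has probability

$$
V_{n,j}\,W(\pi),\qquad W(\pi)=\prod_{A\in\pi}(1-\sigma)_{|A|-1}. \tag{3}
$$

From now on $\pi$ is the partition induced by the basic sample. It has $j$ blocks, of which $\ell_i\ge0$ have size $i$, and $V_{n,j}>0$. Given the partition of any longer sample, the distinct labels in order of appearance are i.i.d. from $P_0$. For events concerning that partition, conditioning on $X_1,\dots,X_n$ is therefore the same as conditioning on $\pi$.

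The two–parameter Poisson–Dirichlet process (Pitman, 1995, 1996), with $\theta>-\sigma$, is the Gibbs–type prior with weights

$$
V^{\theta}_{n,j}=\frac{\prod_{h=1}^{j-1}(\theta+h\sigma)}{(\theta+1)_{n-1}}. \tag{4}
$$

We write $\mathbb P_\theta$ for probabilities under this prior. Suppose that $N$ observations show $J$ species. Taking ratios in (3), the next observation belongs to a specified species of frequency $f$, or to a new species, with respective probabilities

$$
\frac{f-\sigma}{\theta+N}\qquad\text{and}\qquad\frac{\theta+J\sigma}{\theta+N}. \tag{5}
$$

As in Favaro et al. (2012), the non–central generalized factorial coefficients are

$$
\mathscr C(d,r;\sigma,-a)=\frac1{r!}\sum_{s=0}^r(-1)^s\binom rs(a-\sigma s)_d. \tag{6}
$$

An equivalent and commonly used definition (Charalambides, 2005; see also Hsu and Shiue, 1998) is the expansion

$$
(\sigma t+a)_d=\sum_{r=0}^d\mathscr C(d,r;\sigma,-a)\,(t)_r. \tag{7}
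$$

To get (7) from (6), apply Newton's interpolation formula
$p(u)=\sum_{r=0}^d\binom ur\sum_{s=0}^r(-1)^{r-s}\binom rs p(s)$
to the polynomial $p(u)=(a-\sigma u)_d$ at $u=-t$, and use $\binom{-t}{r}=(-1)^r(t)_r/r!$.

### 2.2 Main results

The first result converts a Poisson–Dirichlet formula into a formula for all Gibbs–type priors with the same $\sigma$.

**Lemma 1.** *Fix $\sigma\in(0,1)$, $m\ge0$ and $\pi$, and put $t=j+\theta/\sigma$. Let $E$ be an event determined by the partition of $[n+m+1]$. Suppose that*

$$
(\theta+n)_{m+1}\,\mathbb P_\theta[E\mid\pi]=\sum_{r=0}^{m+1}b_r\,(t)_r\qquad\text{for all }\theta>0, \tag{8}
$$

*where the $b_r$ do not depend on $\theta$. Then every Gibbs–type prior with parameter $\sigma$ and $V_{n,j}>0$ satisfies*

$$
\mathbb P[E\mid\pi]=\sum_{r=0}^{m+1}\frac{b_r}{\sigma^r}\,\frac{V_{n+m+1,j+r}}{V_{n,j}}. \tag{9}
$$

We use the lemma to prove the main theorem of Favaro et al. (2012), stated in their notation. Here and below, a term containing a binomial coefficient $\binom ms$ with $s>m$ is omitted.

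**Theorem 2.** *Under a Gibbs–type prior with parameter $\sigma\in(0,1)$, for all $n\ge1$, $m\ge0$ and $k\ge0$,*

$$
\begin{aligned}
\widehat U_{n+m}(k)={}&\sum_{i=1}^k\ell_i\,(i-\sigma)_{k+1-i}\binom m{k-i}Q^{(n,j)}_{m,k}(i,0,i-\sigma)\\
&+\sigma(1-\sigma)_k\binom mk Q^{(n,j)}_{m,k}(1,1,0),
\end{aligned} \tag{10}
$$

*where*

$$
Q^{(n,j)}_{m,k}(\alpha,\beta,\gamma)=\sum_{r=\beta}^{m-k+\alpha}\frac{V_{n+m+1,j+r}}{V_{n,j}}\,
\frac{\mathscr C(m-k+\alpha-\beta,\,r-\beta;\,\sigma,\,-n+j\sigma+\gamma)}{\sigma^r}.
$$

**Remark 1.** For $m=0$ and $k\ge1$, (10) reduces to $\ell_k(k-\sigma)V_{n+1,j}/V_{n,j}$, which is Theorem 1 of Favaro et al. (2012). For $k=0$ only the last term remains, and it is the estimator of Lijoi et al. (2007). Neither case is assumed in the proof or needs a separate argument. □

### 2.3 The two–parameter Poisson–Dirichlet case

The following is Proposition 3 of Favaro et al. (2012). There, and in Cerquetti (2013b), it is deduced from Theorem 2. We prove it from (5) and exchangeability alone.

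**Proposition 3.** *Under the Poisson–Dirichlet prior with $\sigma\in(0,1)$ and $\theta>-\sigma$, for all $n\ge1$, $m\ge0$ and $k\ge0$,*

$$
\begin{aligned}
(\theta+n)_{m+1}\,\widehat U_{n+m}(k)={}&\sum_{i=1}^k\ell_i\binom m{k-i}(i-\sigma)_{k+1-i}\,(\theta+n-i+\sigma)_{m-k+i}\\
&+\binom mk(1-\sigma)_k\,(\theta+j\sigma)(\theta+n+\sigma)_{m-k}.
\end{aligned} \tag{11}
$$

Each term records three things: the choice of a species and of its positions in the additional sample, the draws that hit this species, and the draws that avoid it.

## 3 An illustration with unique species

Take $m=k=1$, so that we ask whether $X_{n+2}$ belongs to a species seen exactly once before. Since $\theta+j\sigma=\sigma t$, the right side of (11) equals

$$
(1-\sigma)\big\{\ell_1(n-j\sigma-1+\sigma)+(\ell_1+1)\,\sigma t\big\}.
$$

Lemma 1 then gives, for any Gibbs–type prior with parameter $\sigma$,

$$
\widehat U_{n+1}(1)=(1-\sigma)\left\{\ell_1(n-j\sigma-1+\sigma)\frac{V_{n+2,j}}{V_{n,j}}+(\ell_1+1)\frac{V_{n+2,j+1}}{V_{n,j}}\right\}.
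$$

This can be checked against (3). In the first term, $X_{n+2}$ repeats one of the $\ell_1$ unique species and $X_{n+1}$ repeats a different old species. In the second, $X_{n+1}$ is new, which leaves $\ell_1+1$ unique species for $X_{n+2}$ to repeat. In general, the coefficient of $(t)_r$ collects the outcomes with $r$ new species, although the proof of (11) never keeps track of that number.

## 4 Appendix

**Proof of Lemma 1.** Let $c_r$ be the sum of $W(\rho)/W(\pi)$ over the partitions $\rho$ of $[n+m+1]$ that extend $\pi$, realize $E$ and have $j+r$ blocks. The numbers $c_r$ do not involve the weights $V$, and (3) gives

$$
\mathbb P[E\mid\pi]=\sum_{r=0}^{m+1}c_r\,\frac{V_{n+m+1,j+r}}{V_{n,j}}. \tag{12}
$$

For the weights (4), the ratio in (12) is $\sigma^r(t)_r/(\theta+n)_{m+1}$. Hence (8) says that $\sum_r c_r\sigma^r(t)_r=\sum_r b_r(t)_r$ for all $t>j$. The polynomials $(t)_r$ have distinct degrees, so $c_r=b_r/\sigma^r$, and (12) becomes (9). □

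**Proof of Proposition 3.** We have $\widehat U_{n+m}(k)=\mathbb P_\theta[E_k\mid\pi]$, where $E_k$ is the event that, in the partition of $[n+m+1]$, the block containing $n+m+1$ has size $k+1$.

Consider a possible value $B$ of this block, and let $i=|B\cap[n]|$. The set $B\cap[n]$ is either empty or a block of $\pi$, and $B$ has $k-i$ elements in $\{n+1,\dots,n+m\}$. So there are $\binom mk$ choices of $B$ with $i=0$, and $\ell_i\binom m{k-i}$ choices for each $1\le i\le k$. Different choices give disjoint events.

We compute the conditional probability that a given $B$ is a block. By exchangeability we may permute the indices $n+1,\dots,n+m+1$ so that the $k+1-i$ of them lying in $B$ come first. Now multiply the probabilities of the $m+1$ successive draws, using (5). The denominators multiply to $(\theta+n)_{m+1}$.

The first $k+1-i$ draws must all belong to the species of $B$. Their numerators multiply to

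$$
(i-\sigma)_{k+1-i}\quad\text{if } i\ge1,\qquad\qquad(\theta+j\sigma)(1-\sigma)_k\quad\text{if } i=0.
$$

This species now has frequency $k+1$, and the remaining $m-k+i$ draws must avoid it. After $N$ observations, however the other individuals are grouped, the next draw avoids it with probability

$$
1-\frac{k+1-\sigma}{\theta+N}=\frac{\theta+N-k-1+\sigma}{\theta+N}.
$$

As $N$ runs from $n+k+1-i$ to $n+m$, these numerators multiply to $(\theta+n-i+\sigma)_{m-k+i}$. Adding over the choices of $B$ gives (11). □

**Proof of Theorem 2.** Substitute $\theta=\sigma t-j\sigma$ in the right side of (11). By (7), the factors that depend on $\theta$ are

$$
(\theta+n-i+\sigma)_{m-k+i}=\sum_{r=0}^{m-k+i}\mathscr C(m-k+i,\,r;\,\sigma,\,-n+j\sigma+i-\sigma)\,(t)_r
$$

and, since $t\,(t+1)_{r-1}=(t)_r$,

$$
\begin{aligned}
(\theta+j\sigma)(\theta+n+\sigma)_{m-k}&=\sigma t\,\big(\sigma(t+1)+n-j\sigma\big)_{m-k}\\
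&=\sigma\sum_{r=1}^{m-k+1}\mathscr C(m-k,\,r-1;\,\sigma,\,-n+j\sigma)\,(t)_r.
\end{aligned}
$$

Thus (11) has the form (8) with $E=E_k$. By Lemma 1, the estimator $\mathbb P[E_k\mid\pi]$ under a general Gibbs–type prior is obtained by replacing each $(t)_r$ with $\sigma^{-r}V_{n+m+1,j+r}/V_{n,j}$. The two expressions above become $Q^{(n,j)}_{m,k}(i,0,i-\sigma)$ and $\sigma Q^{(n,j)}_{m,k}(1,1,0)$, which proves (10). □

**Remark 2.** Cerquetti (2013a) also allows $\sigma\le0$ in (3), and this case follows from the above. By (7), $\sigma^{-r}\mathscr C(d,r;\sigma,-a)$ is the $r$–th coefficient of $(x+a)_d$ in the monic basis $x(x+\sigma)\cdots(x+(r-1)\sigma)$, $r\ge0$. It is therefore a polynomial in $\sigma$ and $a$, so the coefficient of $V_{n+m+1,j+r}/V_{n,j}$ in (10) is a polynomial in $\sigma$. The number $c_r$ for $E=E_k$ is also a polynomial in $\sigma$, because $W(\pi)$ divides $W(\rho)$ whenever $\rho$ extends $\pi$. We have shown that these two polynomials agree on $(0,1)$, so they agree everywhere. Since (12) holds for every $\sigma<1$, so does (10), with its coefficients defined by continuity at $\sigma=0$. □
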